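# Independent Block Randomization: A Short Proof of Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an experiment assigns whole clusters of users to treatment or control, correlating the assignments can reduce the worst-case variance of the Horvitz–Thompson estimator. Candogan, Chen and Niazadeh showed that *independent block randomization (IBR)* is asymptotically optimal for this purpose when no cluster dominates the others.

We give a short, self-contained proof of this theorem, with the same rate and explicit constants. Each block costs a fixed overhead plus a term proportional to its number of clusters. If cluster sizes decrease geometrically from block to block, the proportional terms nearly match a lower bound and the overheads form a geometric series. One further lemma gives their approximation ratio theorem with better constants.

*Subject classifications:* Experimental design, robust optimization, stratification, asymptotic optimality, approximation algorithms.

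## 1 Introduction

Platforms often test an intervention on clusters of users, such as cities, so that treated and untreated users rarely interact. Clusters can differ greatly in size, and their outcomes are unknown when the experiment is planned. A cautious designer therefore chooses the joint distribution of the assignments to minimize the largest variance that the outcomes could produce.

Candogan, Chen and Niazadeh (2024), henceforth CCN, formulated this problem and proposed IBR experiments for it. Such an experiment sorts the clusters by size, cuts the list into blocks, and runs a completely randomized experiment in each block. CCN prove that the best such experiment is asymptotically optimal (their Theorem 4.8), and they bound its approximation ratio (their Theorem 4.5). Both proofs pass through an exact solution of the problem with equal cluster sizes. This suggests the following question:

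> *Can the near-optimality of IBR be seen directly, without solving any design problem exactly?*

### 1.1 Our Contributions

Let $w_1\ge\dots\ge w_n$ be the cluster sizes, $W=\sum_i w_i^2$, and $q$ the treatment probability. Let $V^{\mathrm{DP}}$ be the worst-case variance of the best IBR experiment, and $V^{\mathrm{LB}}$ the lower benchmark used by CCN.

1. Our main contribution (Section 4.1) is a direct proof that
$$
\sqrt W\;\le\;2\sqrt{V^{\mathrm{LB}}}\;\le\;2\sqrt{V^{\mathrm{DP}}}\;\le\;\sqrt W+\sqrt c\,w_1,\qquad c\triangleq 2+\frac1{q(1-q)}.
$$
This contains CCN's Theorem 4.8, including its rate. The proof consists of Lemma 2.1, Lemma 3.1, and one geometric series.

2. Their high-multiplicity and logarithmic-partition results (Theorems 4.9 and 4.10), which originally required a separate analysis, follow from the same two lemmas in stronger forms (Section 4.1.1).

3. With one more lemma, we recover and sharpen their Theorem 4.5 (Section 4.2). At $q=\frac12$, the ratio improves from $7/3$ to $25/12$. We also obtain a ratio below $5/2$ for every $q$, which supplies the small-$q$ guarantee left open in their Remark 4.3.

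No result of CCN is used without proof.

### 1.2 Related Literature

**Independent Block Randomization** The closest work is CCN, and we know of no other proof of their theorems. The model, the benchmark, and the use of random outcomes for a lower bound are theirs. Their Lemma 4.7 has the same form as our Lemma 3.1, and our partition is their logarithmic partition with a different ratio and no special block for small clusters. They apply the lemma only to groups of equal cardinality, and analyze the partition by another method at a slower rate. Our simplification comes from proving the block bound directly and applying it to that partition.

**Stratification and Grouping** In survey sampling, Wright (1983) stratifies by size to approach a variance lower bound, and Gunning and Horgan (2004) place stratum boundaries in geometric progression. The grouping inequality (6), used only for the approximation ratio, is from CCN. It resembles the linear grouping of Fernandez de la Vega and Lueker (1981).

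**Minimax Design** Averaging over permutations is the standard way to prove that complete randomization is minimax (Wu 1981, Kallus 2018), and we use it in Lemma 4.2. Aronow and Lopatto (2026) and Hull (2026) obtain lower bounds for bounded outcomes by averaging over vertices of the outcome box. They also optimize the estimator, which is fixed here.

### 1.3 Notation and Terminology

Throughout, $q\in(0,1)$, $w_1\ge\dots\ge w_n\ge0$ and $w_1>0$. Inequalities between vectors are coordinatewise. A correlation matrix is a positive semidefinite matrix with unit diagonal. The numbering of CCN's results follows their version of March 22, 2023.

## 2 The Robust Correlation Design Problem

An *experiment* is a joint distribution of assignments $Z_1,\dots,Z_n\in\{0,1\}$, each with mean $q$. Cluster $i$ has potential outcomes $y_{i1}\in[0,w_{i1}]$ and $y_{i0}\in[0,w_{i0}]$. The Horvitz–Thompson estimator of the total effect is
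$$
\sum_i\left(\frac{y_{i1}Z_i}{q}-\frac{y_{i0}(1-Z_i)}{1-q}\right).
$$
Its variance is $y^{\mathrm T}\Sigma y$, where $\Sigma$ is the correlation matrix of the assignments and $y_i=\sqrt{q(1-q)}\,\big(\frac{y_{i1}}q+\frac{y_{i0}}{1-q}\big)$. Each $y_i$ ranges over an interval $[0,w_i]$, and $w_i$ is called the *size* of cluster $i$. The worst-case variance is thus
$$
V(\Sigma)\triangleq\max_{0\le y\le w}y^{\mathrm T}\Sigma y. \tag{1}
$$

Let $V^{\mathrm{OPT}}$ be the minimum of (1) over experiments, and $V^{\mathrm{LB}}\le V^{\mathrm{OPT}}$ its minimum over all correlation matrices.

**Lemma 2.1** (*Lower Bound*). *For every $k>0$,*
$$
k^2w_1^2+k\,(W-w_1^2)\le(k+1)^2\,V^{\mathrm{LB}}. \tag{2}
$$
*In particular, taking $k=1$,*
$$
W\le 4V^{\mathrm{LB}}. \tag{3}
$$

The proof, in Appendix A.1, averages over a random vertex of the box. Asymptotic optimality needs only (3), which is due to CCN.

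## 3 Independent Block Randomization

An IBR experiment partitions $\{1,\dots,n\}$ into blocks of consecutive indices. In a block of $m$ clusters, it draws $S\in\{\lfloor qm\rfloor,\lceil qm\rceil\}$ with mean $qm$ and treats a uniformly random set of $S$ clusters. Different blocks are independent.

The correlation matrix is block diagonal and the box in (1) is a product. Hence the worst-case variance is $V=\sum_B v(B)$, where $v(B)$ is the worst-case variance of block $B$ alone. The minimum of $V$ over partitions is $V^{\mathrm{DP}}$, which CCN compute by dynamic programming. Write $u_B$ for the largest cluster size in $B$.

**Lemma 3.1** (*Cost of a Block*). *Every block satisfies $4v(B)\le(|B|+c)\,u_B^2$, where $c=2+\frac1{q(1-q)}$.*

The proof, in Appendix A.2, uses only the symmetry of the block and the bound $\mathrm{Var}[S]\le\frac14$. Summing over blocks, every IBR experiment satisfies
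$$
4V\;\le\;\sum_B|B|\,u_B^2\;+\;c\sum_B u_B^2. \tag{4}
$$
The first sum is $W$ with each size rounded up to the largest in its block. The second charges one overhead per block.

## 4 Performance Analysis

### 4.1 Asymptotic Optimality

Fix $t>0$ and form blocks one at a time. If $u$ is the largest size among the remaining clusters, the next block consists of all remaining clusters $i$ with $(1+t)w_i^2\ge u^2$.

Within a block, $u_B^2\le(1+t)w_i^2$, so the first sum in (4) is at most $(1+t)W$. From one block to the next, $u_B^2$ shrinks by a factor of at least $1+t$, so
$$
\sum_Bu_B^2\le w_1^2\sum_{j\ge0}(1+t)^{-j}=\Big(1+\frac1t\Big)w_1^2.
$$
Therefore
$$
4V\le(1+t)\,W+c\Big(1+\frac1t\Big)w_1^2. \tag{5}
$$
At $t=w_1\sqrt{c/W}$, the right-hand side equals $(\sqrt W+\sqrt c\,w_1)^2$. Together with (3), this proves the main theorem.

**Theorem 4.1** (*Asymptotic Optimality*). *Let $\varepsilon=\sqrt{w_1^2/W}\le1$. For every instance and every $q\in(0,1)$, we have $4V^{\mathrm{DP}}\le(\sqrt W+\sqrt c\,w_1)^2$ and*
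$$
0\le\frac{V^{\mathrm{DP}}-V^{\mathrm{OPT}}}{V^{\mathrm{OPT}}}\le\frac{V^{\mathrm{DP}}-V^{\mathrm{LB}}}{V^{\mathrm{LB}}}\le2\sqrt c\,\varepsilon+c\,\varepsilon^2 .
$$
*Thus, for fixed $q$, the best IBR experiment is asymptotically optimal whenever $w_1^2=o(W)$, with relative loss $O\big(\sqrt{w_1^2/W}\big)$.*

**Remark 4.1** (*Comparison with the Original Proof*). Besides the lower bound, CCN's proof has three stages:

- Their Proposition 3.1 solves the equal-size problem. It symmetrizes a linear program and treats integral and nonintegral $qn$ separately.
- Their Lemma 4.7 estimates the resulting rational function, with a further split between small and large blocks.
- Their Lemma 4.3 compares adjacent groups of $k$ clusters, each partitioned optimally, after which an integer $k$ is tuned.

Here Lemma 3.1 replaces the first two stages, and the geometric series replaces the third. The argument never needs complete randomization to be optimal, and it never controls the number of clusters in a block.

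#### 4.1.1 The High-Multiplicity Model and the Logarithmic Partition

Suppose the sizes take the distinct values $s_1,\dots,s_K$, and use one block for each value. The first sum in (4) is then exactly $W$, so (3) gives
$$
V-V^{\mathrm{LB}}\le\frac c4\sum_{j=1}^K s_j^2 .
$$
Both bounds in CCN's Theorem 4.9 are at least $\frac c2\sum_j s_j^2$, so both follow. Their constant bound assumes that each size occupies a fixed proportion of the clusters, and that assumption is now unnecessary.

Their Theorem 4.10 assumes $\varepsilon^2=O(n^{-\gamma})$ for some $\gamma>0$. Its experiment puts all clusters with $w_i^2\le Wn^{-1-\gamma/4}$ in one block, and partitions the others as above with $1+t=(1+n^{-\gamma/4})^2$. Apply Lemma 3.1 to the special block and (5) to the others. By (3),
$$
\frac{V-V^{\mathrm{LB}}}{V^{\mathrm{LB}}}\le\Big(1+\frac cn\Big)n^{-\gamma/4}+t+c\Big(1+\frac1t\Big)\varepsilon^2=O(n^{-\gamma/4}).
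$$
This is their bound without its factor $\ln n$.

### 4.2 Approximation Ratio Analysis

Let $f_q(k)$ be the value of $V^{\mathrm{OPT}}$ for $k$ clusters of size one. The *$k$-partition experiment* of CCN cuts the sorted list into groups of $k$ clusters, the last possibly shorter, and partitions each group optimally into blocks. Denote its worst-case variance by $V^k$. Because their Theorem 4.5 is stated in terms of $f_q$, we need to compare a block with this quantity.

**Lemma 4.2** (*Comparison with Equal Sizes*). *If $|B|\le k$, then $v(B)\le f_q(k)\,u_B^2$.*

The proof, in Appendix A.3, condenses the optimality argument in CCN's Proposition 3.1.

The largest sizes in the groups are $w_1,w_{k+1},w_{2k+1},\dots$. For $j\ge1$, the number $w_{jk+1}^2$ is at most the average of $w_i^2$ over $(j-1)k+2\le i\le jk+1$. These ranges are disjoint and omit $i=1$, so
$$
\sum_{j\ge1}w_{jk+1}^2\le\frac{W-w_1^2}{k}. \tag{6}
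$$
Keeping each group as one block and applying Lemma 4.2 gives
$$
V^k\le f_q(k)\Big(w_1^2+\frac{W-w_1^2}{k}\Big).
$$
The expression in parentheses is the left-hand side of (2) divided by $k^2$. Since $(1+1/k)^2\le1+3/k$, we obtain the following.

**Theorem 4.3** (*Approximation Ratio*). *For every integer $k\ge1$, we have $V^k\le f_q(k)(1+1/k)^2\,V^{\mathrm{LB}}$. Consequently,*
$$
\frac{V^{\mathrm{DP}}}{V^{\mathrm{OPT}}}\le\frac{V^{\mathrm{DP}}}{V^{\mathrm{LB}}}\le\min_k\frac{V^k}{V^{\mathrm{LB}}}\le\min_k f_q(k)\Big(1+\frac1k\Big)^2\le\min_k f_q(k)\Big(\frac4k+\frac{k-1}k\Big).
$$

The last expression is the bound in CCN's Theorem 4.5. When $qk$ is an integer, a single block shows that $f_q(k)\le\lfloor k^2/4\rfloor/(k-1)$, by (8) below with $s=0$. This gives Table 1.

| $q$ | $1/2$ (pair matching) | $1/2$ | $1/3$ | $1/4$ | $1/5$ |
|---|---|---|---|---|---|
| $k$ | 2 | 4 | 3 | 4 | 5 |
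| CCN | $5/2$ | $7/3$ | $2$ | $7/3$ | $12/5$ |
| Theorem 4.3 | $9/4$ | $25/12$ | $16/9$ | $25/12$ | $54/25$ |

Table 1: Upper bounds on $V^k/V^{\mathrm{LB}}$.

#### 4.2.1 The Case of Small $q$

For small $q$, it is better to compare the first group directly with $V^{\mathrm{OPT}}$. Exchanging treatment and control lets us assume $q\le\frac12$.

**Corollary 4.4** (*A Uniform Guarantee*). *Let $q\le\frac12$ and $k=\lfloor1/q\rfloor$. Then*
$$
\frac{V^{\mathrm{DP}}}{V^{\mathrm{OPT}}}\le\min\Big\{\frac{61}{25},\;1+\Big(1+\frac1k\Big)^2\Big\}.
$$

Appendix A.4 contains the proof. The bound tends to $2$ as $q\to0$. At $q=\frac1{10}$ it equals $2.21$, where CCN's bound is $65/18\approx3.61$.

## 5 Conclusion and Further Directions

Inequality (4) explains why IBR is asymptotically optimal. Rounding sizes up within blocks costs at most $tW$, the overheads cost about $c\,w_1^2/t$, and balancing the two gives the rate $w_1/\sqrt W$. We have not determined the exact approximation ratio of the best IBR experiment. At $q=\frac12$, CCN report instances with ratio about $1.52$, while our upper bound is $25/12$.

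## A Proofs

Theorem 4.1 uses only A.1 and A.2.

### A.1 Proof of Lemma 2.1

Fix a correlation matrix $\Sigma$ and consider the seminorm $\|x\|=\sqrt{x^{\mathrm T}\Sigma x}$. Let $Y_1=w_1$. Independently for $i\ge2$, let $Y_i=w_i$ with probability $\frac1{k+1}$ and $Y_i=0$ otherwise.

Both $Y$ and $w-Y$ lie in the box. By the triangle inequality, $X=kY-(w-Y)$ satisfies $\|X\|\le(k+1)\sqrt{V(\Sigma)}$. Moreover, $X_1=kw_1$, and the other $X_i$ are independent with mean zero and variance $kw_i^2$. All cross terms vanish in expectation, so
$$
k^2w_1^2+k(W-w_1^2)=\mathbb E\|X\|^2\le(k+1)^2V(\Sigma).\qquad\square
$$

### A.2 Proof of Lemma 3.1

Let $m=|B|$, and let $g_m$ be the worst-case variance of a block of $m$ clusters of size one. Enlarging the box to $[0,u_B]^m$ gives $v(B)\le g_mu_B^2$, so it suffices to show $4g_m\le m+c$. This holds for $m=1$, because $g_1=1$ and $c\ge6$.

For $m\ge2$, all pairs in the block have the same correlation $\sigma$, and
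$$
s\triangleq\frac{\mathrm{Var}[S]}{q(1-q)}=m+m(m-1)\sigma. \tag{7}
$$
By convexity, $g_m$ is attained at a vector in $\{0,1\}^m$. Such a vector with $h$ ones has variance
$$
h+h(h-1)\sigma=\frac{h(m-h)}{m-1}+\frac{h(h-1)}{m(m-1)}\,s. \tag{8}
$$
The first term is at most $\frac{m^2}{4(m-1)}\le\frac{m+2}4$. The second is at most $s\le\frac1{4q(1-q)}$, because $S$ lies in an interval of length one. $\square$

### A.3 Proof of Lemma 4.2

In the notation of A.2, we show that $g_m\le f_q(k)$ for $m\le k$. For $m=1$, use an outcome vector with a single entry equal to one.

For $m\ge2$, take any experiment on $k$ clusters of size one. Among its first $m$ clusters, let $S'$ be the number treated and $\sigma'$ the average pairwise correlation. Put $a=\lfloor qm\rfloor$. The polynomial $(x-a)(x-a-1)$ is nonnegative on the integers and vanishes at the values of $S$. Since $\mathbb E[S']=\mathbb E[S]$,
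$$
\mathrm{Var}[S']-\mathrm{Var}[S]=\mathbb E\big[(S'-a)(S'-a-1)\big]\ge0.
$$
Identity (7) also holds with $S'$ and $\sigma'$, so $\sigma'\ge\sigma$.

Averaging over the indicator vectors of the $h$-element subsets of these $m$ clusters gives variance $h+h(h-1)\sigma'\ge h+h(h-1)\sigma$. Maximizing over $h$ shows that the experiment has worst-case variance at least $g_m$. $\square$

### A.4 Proof of Corollary 4.4

Use the groups of Section 4.2 as blocks. Since $qk\le1$, each block treats at most one cluster, so its pairwise correlations equal $-q/(1-q)$. No experiment has a smaller correlation, because $\mathbb E[Z_iZ_j]\ge0$. Outcomes are nonnegative, so the first block costs at most $V^{\mathrm{OPT}}$.

Since $q>\frac1{k+1}$, we have $\frac q{1-q}>\frac1k$. A single block of $k$ unit clusters therefore shows that
$$
f_q(k)\le\max_{h\in\{0,\dots,k\}}\Big\{h-\frac{h(h-1)}k\Big\}=\frac1k\Big\lfloor\frac{(k+1)^2}4\Big\rfloor .
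$$
By Lemma 4.2, (6) and (3), the remaining blocks together cost at most $f_q(k)W/k\le(1+1/k)^2\,V^{\mathrm{OPT}}$. This proves the bound $1+(1+1/k)^2$, which is at most $\frac{61}{25}$ for $k\ge5$.

For $k=2,3,4$, the display gives $f_q(k)\le1,\frac43,\frac32$, respectively. Theorem 4.3 then gives the ratios $\frac94,\frac{64}{27},\frac{75}{32}$, all below $\frac{61}{25}$. $\square$
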